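\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{property}{Property}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Polarization Decomposition: A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Qi and Wang decompose the symmetric capacity of a polarized subchannel into polarization factors (PFs). Each PF is determined by the linear relation between one bit of a polar subcode and a prescribed set of other bits. Their main theorem gives an expression for these relations when the subchannel index $i$ is a multiple of 4 and at most half the block length $L$. We determine the relations exactly by one short induction on the binary expansion of $i-1$. The result covers every $L=2^l$, every index and both subcodes in the decomposition. It is an identity between binary linear spaces, so it gives the PFs of every binary-input memoryless channel (BMC) with finite output entropies. In the range of the original theorem, our expression has the same layers and multiplicities as the printed one, and it gives the printed formula when $i$ is a power of two. In general a correction is necessary: the printed formula fails at $L=256$ for a channel with uniform additive noise.
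\end{abstract}

\section{Introduction}
Channel polarization \cite{arikan} turns $L$ copies of a BMC $W$ into subchannels $W_L^{(i)}$, and a polar code is designed by selecting the best of them. The symmetric capacities $I(W_L^{(i)})$ are therefore basic quantities of the theory. Qi and Wang \cite{qw} write them in terms of conditional entropies of single channel outputs, which they call polarization factors. To use this decomposition, one must know how a given code bit is represented as a sum of the bits on whose outputs it is conditioned.

Theorem 1 of \cite{qw} addresses this question for $i\bmod 4=0$ and $i\le L/2$. Its proof builds representations by padding and removing columns of the generator matrix, and it follows the columns shared by different representations through seven steps. Fifteen further cases are then stated as modifications. We know of no other proof.

The recursive structure of the subcodes is well understood. Mori and Tanaka \cite{mt} showed that the decision on the $i$-th source bit is made on a tree whose check and variable levels are the binary digits of $i-1$. Polyanskaya, Davletshin and Polyanskii \cite{pdp} computed the weight distributions of the associated cosets by removing the leading digit, and noted that the two cosets differ only in the initial value of the recursion. The corresponding series-parallel networks are described by Dr\u{a}goi and Cristescu \cite{dc}. The two operations involved are those of information combining \cite{lh}.

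We use these known ideas. In their language, a PF concerns the message sent towards a leaf of the tree \cite{kfl} after some other leaves have been erased. Our additional observation concerns the erasure pattern. \textbf{Apart from the target, there are only three kinds of positions, and removing the leading digits of $i-1$ leaves a shorter code with the same three kinds.} Individual representations and their overlaps then need not be followed at all. The results are as follows.
\begin{itemize}
\item Theorem \ref{thm} gives the exact relation behind every PF. One formula and one induction cover the ranges of all sixteen cases of \cite{qw}. The proof uses only the block form of the generator matrix.
\item Multiplying out this formula lists all minimal representations. From it we recover the layers, multiplicities and index tables of \cite[Theorem 1]{qw}.
\item That theorem cannot be proved exactly as printed. Proposition \ref{counter} gives a channel and two admissible indices for which the printed right-hand sides are identical and the left-hand sides differ. What we prove is the corrected statement, with no restriction on the index. The changes are listed in Remark 3.
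\end{itemize}

Section \ref{sec2} fixes the definitions, and Section \ref{sec3} contains the theorem and its proof. Section \ref{sec4} compares the result with the printed expression and is not needed for the proof. Section \ref{sec5} concludes.

\emph{Notations:} Logarithms have base 2, $\oplus$ is addition over $\F$, and $\otimes$ is the Kronecker product. We write $x_1^p=(x_1,\dots,x_p)$, and $x_{\mathcal S}$ for the restriction of $x$ to a set $\mathcal S$. Random variables are capitalized. Inside a binary expansion, $0^b$ and $1^a$ are runs of digits.

\section{Preliminary}\label{sec2}
\subsection{Polar code}
Let $L=2^l$, $F=\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]$ and $B_L=F^{\otimes l}$. A uniform source vector $U_1^L$ is encoded as $U_1^LB_L$ and sent over $W$, and $I(W_L^{(i)})=I(U_i;Y_1^L,U_1^{i-1})$. The output may be discrete or continuous, and $h$ denotes entropy or differential entropy accordingly. We assume that $W(\cdot|0)$ and $W(\cdot|1)$ have finite entropies.

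For $1\le n\le L+1$, the subcode $\C_L(n)$ is the span of rows $n,\dots,L$ of $B_L$, so $\C_L(L+1)=\{0\}$. Since $B_{2L}=\left[\begin{smallmatrix}B_L&0\\B_L&B_L\end{smallmatrix}\right]$ and $B_L$ is invertible, for these $n$ we have
\begin{align}
\C_{2L}(n)&=\{(x,x'):x\oplus x'\in\C_L(n)\},\label{digit0}\\
\C_{2L}(L+n)&=\{(x,x):x\in\C_L(n)\}.\label{digit1}
\end{align}
The support of row $i$ of $B_L$ is $\D_i$, and its elements are $\D_i(1)<\D_i(2)<\cdots$.

\subsection{Basic definitions}
\begin{definition}
A \emph{relation} is a linear subspace $A\subseteq\F\times\F^p$, where $p\ge0$. In an element $(x;v)$, we call $x$ the \emph{target} and the entries of $v$ the \emph{observed bits}. Relations that differ only in the order of the observed bits are identified. The PF of $A$ is
\[
\lambda(A)=h(Y|Y_1^p),
\]
where $(Y;Y_1^p)$ is the channel output for an input uniform on $A$.
\end{definition}

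The relations to be determined are
\begin{equation}\label{R}
R^s_{i,j}=\big\{(x_{\D_i(j)};\,x_{\D_i^c\cup\D_i(1:j-1)}):x\in\C_L(i+s)\big\},\qquad s\in\{0,1\}.
\end{equation}
A projection of a uniform codeword is uniform on the projected code. Hence the numbers $\lambda(R^s_{i,j})$ are exactly the PFs of \cite{qw}, whose Theorem 1 concerns $s=0$.

\begin{definition}\label{ops}
The \emph{serial} and \emph{parallel} combinations of relations $A$ and $A'$ are
\begin{align*}
AA'&=\{(x\oplus x';v,v'):(x;v)\in A,\ (x';v')\in A'\},\\
A+A'&=\{(x;v,v'):(x;v)\in A,\ (x;v')\in A'\}.
\end{align*}
The relation $z=\{(0;0),(1;1)\}$ describes a bit that is observed directly. The relations $\zero=\F$ and $\one=\{0\}$ have $p=0$. They describe an unobserved bit and a bit frozen to zero.
\end{definition}

Both operations are commutative and associative, with $\one A=A$ and $\zero+A=A$. We write $A^n$ and $n[A]$ for the serial and parallel combinations of $n$ copies of $A$, so $A^0=\one$ and $0[A]=\zero$. Every occurrence of a relation in an expression has its own observed bits. In particular, relations obey no distributive law.

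\textbf{Remark 1:} The symbols $(p)^J_S$ and $(1)^J_P$ of \cite{qw} are $J[z^p]$ and $J[z]$. The overlap $(p)^J_S\leftarrow(c)$ is $z^c\,(J[z^{p-c}])$. Here $p$ includes the $c$ common elements, as in Example 1 and Section IV-B of that paper.

A \emph{representation} in $A$ is a set of observed positions whose bits sum to the target in every element of $A$. It is \emph{minimal} if no proper subset is a representation. The following property is used only to read off consequences of the theorem.

\begin{property}\label{mono}
Let $A$ be built from $z$ and $\zero$ by the two operations. Give each occurrence of $z$ its own indeterminate, read $\zero$ as $0$, and multiply out as an ordinary polynomial. The monomials are exactly the minimal representations in $A$.
\end{property}
\begin{IEEEproof}
Call a set $\mathcal S$ sufficient if no element of the relation has target 1 and vanishes on $\mathcal S$. By linear algebra, this means that $\mathcal S$ contains a representation. Every relation contains the zero vector. So by Definition \ref{ops}, a set is sufficient for $AA'$ exactly when both of its parts are sufficient, and for $A+A'$ exactly when at least one part is. By induction, the empty set is never sufficient. Thus a minimal set for $AA'$ is the union of one for $A$ and one for $A'$, and a minimal set for $A+A'$ is one for $A$ or one for $A'$. These are the rules for multiplying and adding polynomials in disjoint variables.
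\end{IEEEproof}

\section{Polarized subchannel decomposition}\label{sec3}
\subsection{Transformation of $I(W_L^{(i)})$}
The relations \eqref{R} matter because of the following identity. It is \cite[(23)]{qw}, with the sign of the second term corrected and the role of symmetry made explicit.

\begin{property}\label{mi}
If $W$ is symmetric, then
\begin{equation}\label{MI}
I(W_L^{(i)})=\sum_{j=1}^{|\D_i|}\big(\lambda(R^0_{i,j})-\lambda(R^1_{i,j})\big).
\end{equation}
For a general $W$, \eqref{MI} holds with the PFs of the symmetrized channel, which adds a uniform bit to the input of $W$ and reveals that bit to the receiver.
\end{property}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

\subsection{Explicit expressions of PF}
Write the $l$-digit binary expansion of $i-1$, leading digit first, as
\begin{equation}\label{runs}
0^{b_M}1^{a_M}\cdots0^{b_1}1^{a_1}\,0^{b_0}1^{a_0},\qquad P_k=2^{b_k},\quad Q_k=2^{a_k},
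\end{equation}
where zero exponents are allowed. We call $0^{b_k}1^{a_k}$ the $k$-th \emph{layer}. Row $i$ of $B_L$ is the Kronecker product, over $k=M,\dots,0$, of the vectors
\begin{equation}\label{row}
(\underbrace{1,0,\dots,0}_{P_k})\otimes(\underbrace{1,\dots,1}_{Q_k}).
\end{equation}
The elements of $\D_i$, in increasing order, therefore correspond to the tuples $(q_M,\dots,q_0)$ with $1\le q_k\le Q_k$, in lexicographic order.

\begin{theorem}\label{thm}
Let $L=2^l$, $1\le i\le L$ and $s\in\{0,1\}$, and let $(q_M,\dots,q_0)$ be the tuple of $\D_i(j)$. Start from $G_M=\Omega_M^-=z$ and $\Omega_M^+=\zero$, and for $k=M,\dots,0$ put
\begin{align}
K_k&=G_k^{P_k-1},& V_k&=(q_k-1)[K_k\Omega_k^-]+(Q_k-q_k)[K_k\Omega_k^+],\label{KV}\\
G_{k-1}&=Q_k[K_kG_k],& \Omega_{k-1}^\pm&=V_k+K_k\Omega_k^\pm.\label{GO}
\end{align}
Let $\Theta_{-1}=\zero$ if $s=0$ and $\Theta_{-1}=\one$ if $s=1$, and let
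\begin{equation}\label{Theta}
\Theta_k=K_k(V_k+\Theta_{k-1}),\qquad k=0,\dots,M.
\end{equation}
Then $R^s_{i,j}=\Theta_M$. In particular, for every BMC with finite output entropies,
\begin{equation}\label{sum}
\sum_{j=1}^{|\D_i|}\lambda(R^s_{i,j})=\sum_{q_M=1}^{Q_M}\cdots\sum_{q_0=1}^{Q_0}\lambda(\Theta_M).
\end{equation}
\end{theorem}

\begin{IEEEproof}
To \emph{attach} a relation $A$ to a bit $x$ means to introduce new observed bits $v$ subject to $(x;v)\in A$. Let $t=\D_i(j)$, and let $G_M,\Omega_M^-,\Omega_M^+$ be any three relations. For $x\in\C_L(i+s)$, attach $G_M$ to each bit outside $\D_i$, attach $\Omega_M^-$ to each bit of $\D_i$ before $t$, and attach $\Omega_M^+$ to each bit of $\D_i$ after $t$. We claim that the resulting relation between $x_t$ and all the observed bits is $\Theta_M$. The theorem is the case $(z,z,\zero)$.

We use induction on the number of layers. With no layers, $L=i=1$ and the code $\C_1(1+s)$ is $\F$ or $\{0\}$, which is $\Theta_{-1}$.

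\textbf{Step 1: Removing the top layer.}
Put $L'=L/(P_MQ_M)$ and $i'=i-(Q_M-1)L'$, so that $i'-1$ consists of the lower layers. Label the $L$ positions lexicographically by triples $(p,q,c)$ with $1\le p\le P_M$, $1\le q\le Q_M$ and $1\le c\le L'$. Apply \eqref{digit1} $a_M$ times and then \eqref{digit0} $b_M$ times. This shows that $x\in\C_L(i+s)$ exactly when some $x'\in\C_{L'}(i'+s)$ satisfies
\begin{equation}\label{fold}
\bigoplus_{p=1}^{P_M}x_{p,q,c}=x'_c\qquad\text{for all }(q,c).
\end{equation}
Let $\D'$ be the support of row $i'$ of $B_{L'}$. By \eqref{row}, $\D_i$ consists of the triples $(1,q,c)$ with $c\in\D'$. Moreover $t=(1,q_M,t')$, where $t'\in\D'$ has the tuple $(q_{M-1},\dots,q_0)$.

\textbf{Step 2: Passing to the shorter code.}
Each bit of $x$ occurs in exactly one of the equations \eqref{fold}. For $(q,c)\ne(q_M,t')$, eliminating the $P_M$ bits on the left of equation $(q,c)$ therefore attaches to $x'_c$ the serial combination of their relations. The bits with $p>1$ contribute $K_M$. The bit with $p=1$ contributes $G_M$ if $c\notin\D'$. Otherwise it contributes $\Omega_M^-$ or $\Omega_M^+$, according as $(q,c)$ precedes or follows $(q_M,t')$. Equations with the same $c$ combine in parallel, and for $c\in\D'$ those with $q\ne q_M$ give $V_M$. Thus the relation attached to $x'_c$ is
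\[
\begin{cases}
Q_M[K_MG_M]=G_{M-1},&c\notin\D',\\
V_M+K_M\Omega_M^-=\Omega_{M-1}^-,&c\in\D',\ c<t',\\
V_M+K_M\Omega_M^+=\Omega_{M-1}^+,&c\in\D',\ c>t',\\
V_M,&c=t'.
\end{cases}
\]
By induction, the shorter code and the first three lines together attach $\Theta_{M-1}$ to $x'_{t'}$. With the fourth line, this becomes $V_M+\Theta_{M-1}$. The one unused equation reads $x_t=x'_{t'}\oplus\bigoplus_{p>1}x_{p,q_M,t'}$. It gives $x_t$ the relation $K_M(V_M+\Theta_{M-1})=\Theta_M$.
\end{IEEEproof}

\textbf{Remark 2:} The relation $K_M\Omega_M^+=z^{P_M-1}\zero$ imposes no constraint. Its observed bits are independent of all other bits, so it can be replaced by $\zero$ without changing any PF. We do so from now on.

\begin{example}
Take $L=32$ and $i=12$, an example used in \cite{qw}. The expansion of $i-1$ is $01\,011$, so $P_1=P_0=Q_1=2$ and $Q_0=4$. Then $K_0=2[z^2]$, $\Omega_0^-=q_1[z^2]$ and $\Omega_0^+=(q_1-1)[z^2]$. For $s=0$,
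\[
\Theta_1=z\Big((q_1-1)[z^2]+K_0\big((q_0-1)[K_0\Omega_0^-]+(4-q_0)[K_0\Omega_0^+]\big)\Big).
\]
The first summand gives representations of size 3 and the second gives representations of size 7. The leading factor $z$ is the element common to all of them.
\end{example}

The general description of the representations follows by counting degrees. Put
\[
w_k=P_kP_{k+1}\cdots P_M,\qquad N_k=Q_{k+1}\cdots Q_M,\qquad w_{M+1}=N_M=1.
\]

\begin{corollary}\label{sizes}
The minimal representations in $R^0_{i,j}$ are the monomials of
\begin{equation}\label{expand}
\sum_{k=0}^MK_MK_{M-1}\cdots K_kV_k.
\end{equation}
Those in the $k$-th summand have $2w_k-1$ elements. If $P_k>1$, every monomial of the common part $K_k$ has $w_k-w_{k+1}$ elements, and the observed bits of $K_k$ can be partitioned into $N_k$ such monomials.
\end{corollary}
\begin{IEEEproof}
Delete any factors $K_k=\one$ and apply Property \ref{mono} to \eqref{Theta}. This gives \eqref{expand}. By downward induction, $G_k$ and $\Omega_k^\pm$ are homogeneous of degree $w_{k+1}$, where the zero polynomial is allowed. Hence $K_k$ has degree $w_k-w_{k+1}$ and $V_k$ has degree $w_k$. The degrees in the $k$-th summand add up to $(w_k-1)+w_k$. Finally, suppose that the bits of $G_k$ split into $N_k$ monomials, as they do for $k=M$. Then so do the bits of every positive power of $G_k$, and the bits of $G_{k-1}$ split into $Q_kN_k=N_{k-1}$ monomials.
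\end{IEEEproof}

\section{Comparison with the original expression}\label{sec4}
In this section $s=0$, $i\bmod4=0$ and $i\le L/2$. We take the runs in \eqref{runs} to be maximal, so that all exponents are positive. Theorem 1 of \cite{qw} asserts \eqref{sum} with $\Theta_M$ replaced by
\begin{equation}\label{printed}
[(2^{\varepsilon}-1)_S^{q_M-1},\hat\Theta_{M-1}]\leftarrow(2^{\varepsilon-1}-1).
\end{equation}
We put hats on the symbols of that paper where they clash with ours. With $T_k=2^{\theta-k}-1$ and $\hat\Theta_{-1}=(0)$, its definitions for $0\le k<M$ are
\begin{gather}
\hat\Theta_k=(\hat V_k^-,\hat V_k^+,\hat\Theta_{k-1})\leftarrow(T_{k+1}-T_{k+2})_S^{N_k},\label{pTheta}\\
\hat V_k^-=\big((T_k)_S^{N_k}\leftarrow\hat\Omega_k^-\big)_S^{q_k-1},\qquad
\hat V_k^+=\big((T_k)_S^{N_k}\leftarrow\hat\Omega_k^+\big)_S^{Q_k-q_k}.\label{pV}
\end{gather}
Here $\hat\Omega_k^\pm$ lists the terms $\phi_{M-k}(e)$ over the rows $e$ of a table $E^\pm_{M-k}$ built from the $q$'s and $Q$'s, and
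\begin{equation}\label{pphi}
\phi_1(e_1)=(T_{M+1})_S^{e_1},\qquad
\phi_n(e_1^n)=\big(\phi_{n-1}(e_1^{n-1}),(T_{M-n+3})_S^{N_{M-n+1}}\big)_S^{e_n}.
\end{equation}

\subsection{Recovering the terms}
\emph{1) The parameters $M$ and $Q_k$.} These agree with ours. In \cite{qw}, $Q_0$ is the number of initial ones in row $i$, which is $2^{a_0}$ by \eqref{row}. The other $Q_k$ come from the recursion \cite[(26), (30), (31)]{qw}. It starts at $t=i$, outputs $\beta=2^{n-\lceil\log(2^n+1-t)\rceil}$ with $n=\lceil\log t\rceil$, and reduces $t$ modulo $2^n/\beta$. If the $n$-digit number $t-1$ begins with $1^a0$, its complement $2^n-t$ has $n-a$ digits. So $\beta=2^a$, and the reduction deletes the leading run of $t-1$. The outputs are therefore $2^{a_M},\dots,2^{a_1}$. Their product is $|\D_i|/Q_0$, at which point the recursion stops.

\emph{2) The parameters $\theta$ and $\varepsilon$.} By definition, $2^\theta-1$ and $2^\varepsilon-1$ are the largest and smallest sizes of a minimal representation of the first code bit by all the others. This is the case $\Omega_M^+=z$, $q_M=\dots=q_0=1$ of the claim in the proof of Theorem \ref{thm}. The degree count of Corollary \ref{sizes} is unchanged, and now every $V_k$ is nonzero. Hence
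\begin{equation}\label{thetaeps}
2^\theta=2w_0,\qquad 2^\varepsilon=2w_M.
\end{equation}

\emph{3) The outer layer.} We have $\Theta_M=z^{w_M-1}\big((q_M-1)[z^{w_M}]+\Theta_{M-1}\big)$. By \eqref{thetaeps} and Remark 1, this is the form \eqref{printed}. If $i$ is a power of two, then $M=0$ and we obtain the printed theorem as it stands.

\emph{4) The inner layers.} Equation \eqref{Theta} has the form \eqref{pTheta}, and the two summands of $V_k$ have the form \eqref{pV}. The printed expressions record the size of a representation in layer $k$, and they record $K_k$ by its size and the number $N_k$. By Corollary \ref{sizes}, the two sizes are $2w_k-1$ and $w_k-w_{k+1}$. Suppose that
\begin{equation}\label{isolated}
b_0=\dots=b_{M-1}=1,
\end{equation}
as in both examples $(L,i)=(32,12)$ and $(128,44)$ that illustrate the proof in \cite{qw}. Then $w_k=2^{\theta-k-1}$ for $k\le M$, and the two sizes are the printed $T_k$ and $T_{k+1}-T_{k+2}$.

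\emph{5) The tables.} Substituting \eqref{KV} into \eqref{GO} gives
\begin{align*}
\Omega_{k-1}^-&=q_k[K_k\Omega_k^-]+(Q_k-q_k)[K_k\Omega_k^+],\\
\Omega_{k-1}^+&=(q_k-1)[K_k\Omega_k^-]+(Q_k-q_k+1)[K_k\Omega_k^+].
\end{align*}
For $k=M$ these are $q_M[z^{w_M}]$ and $(q_M-1)[z^{w_M}]$, matching the initial tables $E_1^-=(q_M)$ and $E_1^+=(q_M-1)$. For $k<M$, the four coefficients are exactly the entries appended to $E^\pm_{M-k}$ in \cite[(34), (35)]{qw}. As a polynomial in the single variable $z$, $\Omega_k^\pm$ is therefore the sum of $\varphi_{M-k}(e)$ over the rows $e$ of $E^\pm_{M-k}$, where
\[
\varphi_1(e_1)=e_1z^{w_M},\qquad\varphi_n(e_1^n)=e_nK_{M-n+1}\,\varphi_{n-1}(e_1^{n-1}).
\]
This is the recursion \eqref{pphi}, except that under \eqref{isolated} the sizes are $T_{M+1}+1$ and $T_{M-n+3}+1$.

\textbf{Remark 3:} Theorem \ref{thm} thus changes the printed expression in three ways.
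\begin{enumerate}
\item It restores the $+1$ missing from the sizes in \eqref{pphi}. The worked examples in Step 6 of the proof in \cite{qw} already include it.
\item It uses the sizes of Corollary \ref{sizes}, which remain valid when \eqref{isolated} fails.
\item It keeps $K_k$ and $\Omega_k^\pm$ nested, because a size and a count do not determine a relation. For $(L,i)=(128,44)$, the relation $K_0=2[(2[z^2])^2]$ has eight minimal representations, while its printed form $(4)^4_S=4[z^4]$ has four. Hidden dependencies of this kind are also noticed in \cite[Section IV-B]{qw}.
\end{enumerate}

\subsection{Necessity of a correction}
The printed expression depends on $i$ only through $M$, the $Q_k$, $\theta$ and $\varepsilon$. These parameters do not determine the sum of the PFs, so no interpretation of the notation makes the printed theorem true in general.

\begin{proposition}\label{counter}
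Let $L=256$. The indices $i=76$ and $i=84$ both have $M=2$, $(Q_2,Q_1,Q_0)=(2,2,4)$, $\theta=5$ and $\varepsilon=2$. For the channel $Y=\delta X+\xi$, with $\xi$ uniform on $[0,1]$ and $\delta>0$ small enough,
\[
\sum_{j=1}^{16}\lambda(R^0_{76,j})>\sum_{j=1}^{16}\lambda(R^0_{84,j}).
\]
\end{proposition}
\begin{IEEEproof}
The expansions of $75$ and $83$ are $01\,001\,011$ and $01\,01\,0011$. So $(w_2,w_1,w_0)$ equals $(2,8,16)$ and $(2,4,16)$, respectively. The parameters follow from \eqref{runs} and \eqref{thetaeps}.

Let $\delta<1$. An output in $[\delta,1]$ has the same density under both inputs. Any other output reveals the input, and this happens with probability $\delta$ under either input. Given the observed outputs, the target is therefore known if the revealed positions contain a representation, and it is uniform otherwise. Its output has entropy $0$ in the first case and $\delta$ in the second. Thus $\lambda(R^0_{i,j})=\delta(1-\pi_{i,j})$, where $\pi_{i,j}$ is the probability of the first case.

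For both indices, the summand $k=2$ of \eqref{expand} is $(q_2-1)z^3$. So exactly eight targets have a representation of size 3, and each of them has one. For $i=76$, all other minimal representations have size 15 or 31, and the union bound gives
\[
\sum_j\pi_{76,j}\le8\delta^3+O(\delta^{15}).
\]
For $i=84$, the target $(q_2,q_1,q_0)=(1,2,1)$ is not among those eight. Its polynomial $V_1=K_1\Omega_1^-$ is nonzero, so it has a representation of size $2w_1-1=7$. Hence
\[
\sum_j\pi_{84,j}\ge8\delta^3+\delta^7.
\]
The inequality follows for small $\delta$.
\end{IEEEproof}

\section{Discussions}\label{sec5}
\subsection{Conclusion}
The relation behind every PF is generated by the recursion \eqref{KV}--\eqref{Theta}. Its proof is short because the three kinds of positions persist when a layer is removed. The residue of $i$ modulo 4 and the half in which $i$ lies need no separate treatment, and knowledge of $U_i$ changes only the initial value $\Theta_{-1}$.

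\subsection{Future works}
Theorem \ref{thm} identifies the PFs but does not evaluate them numerically. We make no claim about the accuracy or complexity of the pruning algorithm in \cite{qw}. It would be useful to bound the error of that algorithm when it is run on the exact relations obtained here.

\appendix[Proof of Property \ref{mi}]
We have $I(W_L^{(i)})=h(Y_1^L|U_1^{i-1})-h(Y_1^L|U_1^i)$. Given $U_1^{i+s-1}$, the channel input is uniform on a coset of $\C_L(i+s)$. Symmetry means that a measure-preserving involution of the output alphabet exchanges $W(\cdot|0)$ and $W(\cdot|1)$. Applying it on the support of a coset representative shows that the coset has the same output entropy as $\C_L(i+s)$. By the chain rule, this entropy is
\[
h(Y_{\D_i^c})+\sum_j\lambda(R^s_{i,j}).
\]
Row $i$ vanishes on $\D_i^c$, so the first term is the same for $s=0$ and $s=1$. Subtracting gives \eqref{MI}.

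For a general $W$ we use the standard symmetrization (see, e.g., \cite{korada}). The symmetrized channel is symmetric under flipping the revealed bit. If $S_1^L$ are the revealed bits, then $W$ carries the encoding of $\tilde U_1^L=U_1^L\oplus S_1^LB_L^{-1}$, and $(\tilde U_1^L,Y_1^L)$ is independent of $S_1^L$. Therefore
\[
I(U_i;Y_1^L,S_1^L,U_1^{i-1})=I(\tilde U_i;Y_1^L,\tilde U_1^{i-1}\,|\,S_1^L)=I(W_L^{(i)}),
\]
and the symmetric case applies to the left-hand side.

\end{document}
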